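# Dormant Independence from a Single Parity Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal graph may force two sets of variables to become independent under an intervention whose effect can be computed from observational data. Shpitser and Pearl characterized the pairs of sets for which this happens. Their proof combines a theorem on inducing paths, the non-identifiability of effects in the presence of hedges, and a reduction of conditional effects to unconditional ones. We prove the full characterization without these results. Completeness follows from one formula for the interventional distributions of a binary model with a biased parity. The formula shows which variables an identifiable intervention must leave alone, and then shows that leaving them alone preserves a dependence. The only result we import is that d-separation implies conditional independence.

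## Introduction

Causal graphs with hidden variables constrain the observed distribution in ways that conditional independence does not capture [Robins, 1986], [Verma & Pearl, 1990], [Tian & Pearl, 2002]. Some of these constraints express *dormant* independencies, which hold after an intervention. The main result of [Shpitser & Pearl, 2008], Theorem 11 there, determines when a graph entails an identifiable dormant independence between two arbitrary disjoint sets of variables. It names one intervention and one conditioning set, and asserts that if these fail to separate the two sets, then so does every other choice.

The difficulty lies in the words "every other choice." The original proof rules out conditioning by extending the theory of inducing paths to sets. It rules out interventions by using the non-identifiability theorems for C-trees and hedges [Shpitser & Pearl, 2006b], together with a reduction of conditional effects to unconditional ones [Shpitser & Pearl, 2006a]. This reduction is substantial in its own right: see [Kivva, Etesami, & Kiyavash, 2023], where a more general version is proved for positive distributions by an extended case analysis. Later characterizations treat pairs of single variables [Shpitser, Richardson, & Robins, 2009], [Shpitser, Evans, & Richardson, 2018], [Evans, 2021]. We know of no later proof of the theorem for sets.

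In this paper we replace all three tools by one short calculation. We build models whose only departure from uniformity is a bias in the parity of some of the variables we wish to separate. Every admissible conditioning set is independent of these variables, so conditioning drops out of the problem. Every admissible intervention either preserves the bias or erases it, and we can tell which by inspection.

The ingredients have a history. Parity models on confounded forests come from the hedge construction of [Shpitser & Pearl, 2006b]. In [Evans, 2021] they make two densely connected variables equal while all others remain independent, which is the closest precedent for our dependence argument. A version with a noise bit, in which two models are built on two forests and the sums of arc bits are uniform on proper subsets, is used for non-identifiability in Lemma 25 of [arXiv:2612.36892, 2026]. Our Lemma 2 is a variant of these constructions. Our Lemma 4 is the identification argument of [Tian & Pearl, 2002], [Tian, 2002], which we prove again in a few lines. Our contribution is to show that one parity formula, applied along the recursive definition of AC-components, does all the work of the completeness proof.

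We begin with a three-variable example that contains the idea. After the preliminaries we derive the parity formula, and then prove the theorem. The Appendix, on which the proof does not depend, verifies that the criterion can be checked in polynomial time.

## Parity as an Obstacle to Separation

Take the graph $X \to K \to Y$ with the additional arc $K \leftrightarrow Y$. Let $X$ and $U$ be fair bits, and let $N$ be a bit equal to 1 with probability $1/4$, all three independent. Consider three models, with sums taken modulo 2:

$$
\begin{array}{lll}
M_1: & K = U, & Y = N;\\
M_2: & K = U, & Y = K+U+N;\\
M_3: & K = X+U, & Y = K+U+N.
\end{array}
$$

The first two have the same observed distribution. Fixing $K$ leaves $Y$ biased in $M_1$ and makes it fair in $M_2$, so the effect of this intervention is not identifiable. If we leave $K$ alone, then in $M_3$ we have $Y = X+N$, and $K$ is independent of the pair $(X,Y)$. Thus $X$ and $Y$ are dependent whether or not we condition on $K$. (Without $N$, the model $M_3$ is Example 1.1 of [Evans, 2021].) Our general proof consists of the same two steps.

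## Preliminaries

We use the setting of [Shpitser & Pearl, 2008], to whom Definitions 1–3 are due. A causal model has a finite set $\mathbf V$ of discrete observed variables. Each $V_j$ is a function $f_j$ of its parents and of some background variables, and $f_j$ may be constant in some of its arguments. The background variables $\mathbf U$ are independent, and each is an argument of at most two functions. The graph $G$ has an arrow from each parent to its child, a bidirected arc between any two nodes that share a background variable, and no directed cycle. We identify the node $V_j$ with its index $j$. For a set of nodes $S$, we write $Pa(S)$ for the parents of its members and $G_S$ for the subgraph it induces.

The intervention $do(\mathbf w)$ replaces the functions of $\mathbf W$ by constants. A quantity is *identifiable* if it takes the same value in any two models with graph $G$ and the same positive distribution $P(\mathbf v)$. Positivity is the standard requirement [Pearl, 2000]. Without it, even the effect of $W$ on $Y$ in the graph $W \to Y$ is not identifiable.

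An interior node of a path is a *collider* if both adjacent edges of the path have an arrowhead at it. The path is *open* given $\mathbf Z$ if every collider is in $\mathbf Z$ or has a descendant there, and no other interior node is in $\mathbf Z$. Two sets are *d-separated* by $\mathbf Z$ if no open path joins them.

**Definition 1 (d\*-separation)** *For pairwise disjoint sets $\mathbf X,\mathbf Y,\mathbf Z,\mathbf W$, write $\mathbf X \perp_{\mathbf w} \mathbf Y \mid \mathbf Z$ if $\mathbf Z$ d-separates $\mathbf X$ from $\mathbf Y$ in $G_{\mathbf V\setminus\mathbf W}$ and $P(\mathbf x,\mathbf y\mid \mathbf z,do(\mathbf w))$ is identifiable. Call $\mathbf X,\mathbf Y$ d\*-separable if such $\mathbf Z,\mathbf W$ exist.*

Deleting $\mathbf W$ is equivalent to cutting the edges into $\mathbf W$ and treating its nodes, now constants, as blocking every path through them. The latter is the convention in the original proofs.

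The one result we take from the literature is the soundness of d-separation [Pearl, 1988], [Pearl, 2000], applied to the intervened model: *if $\mathbf Z$ d-separates $\mathbf X$ from $\mathbf Y$ in $G_{\mathbf V\setminus \mathbf W}$, then in every model with graph $G$ the sets $\mathbf X$ and $\mathbf Y$ are independent given $\mathbf Z$ under $do(\mathbf w)$.*

Call a nonempty set $S$ *confounded* if any two of its nodes are joined by a bidirected path inside $S$.

**Definition 2 (ancestral confounded set)** *An ancestral confounded set (ACS) for $R$ is a confounded set $S\supseteq R$ in which every node of $S\setminus R$ has a child in $S$.*

By acyclicity, the last condition says that every node of $S$ is an ancestor of $R$ in $G_S$. Any two ACSs for $R$ overlap in $R$, so their union is another. Hence if $R$ has an ACS, it has one that contains all the others. This is its *maximum* ACS (MACS), written $T_R$.

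**Definition 3 (AC-component)** *AC-components are generated by two rules. Every singleton is an AC-component. If $R_1,R_2$ are distinct AC-components with ACSs $S_1,S_2$, and a bidirected arc joins a node of $S_1$ to a node of $S_2$, then $R_1\cup R_2$ is an AC-component.*

A singleton is an ACS for itself, and in the second rule $S_1\cup S_2$ is an ACS for $R_1\cup R_2$. So every AC-component has a MACS. The *AC-partition* of a set $\mathbf A$ is the family of maximal AC-components contained in $\mathbf A$. These cover $\mathbf A$, and the following lemma implies that they are disjoint.

**Lemma 1** *The MACSs of distinct members $R_1,R_2$ of an AC-partition are disjoint, and no bidirected arc joins them.*

*Proof:* Such an arc would make $R_1\cup R_2$ an AC-component, contrary to maximality. Suppose the MACSs share a node $j$. They cannot both equal $\{j\}$, since $R_1\neq R_2$. So one of them contains a bidirected arc at $j$, and this arc joins the two. □

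## Interventions in Parity Models

For a binary vector $\mathbf v$, let $\chi_B(\mathbf v)=(-1)^{\sum_{j\in B}v_j}$. We write $S\triangle B$ for the symmetric difference of $S$ and $B$. The next lemma uses the nodes of $S$ to bias the parity of $B$.

**Lemma 2 (parity formula)** *Let $S$ be confounded, and suppose every node of $S\triangle B$ has a child in $S$. There is a binary model $M_{S,B}$ with graph $G$ such that, for every $\mathbf W$ disjoint from $B$,*

$$
P(\mathbf v\setminus\mathbf w\mid do(\mathbf w))=\frac{1+\theta\,\chi_B(\mathbf v)}{2^{|\mathbf V\setminus \mathbf W|}},
\qquad
\theta=\begin{cases}1/2&\text{if }\mathbf W\cap S=\emptyset,\\ 0&\text{otherwise.}\end{cases}
\tag{1}
$$

*Proof:* Choose a child $c(k)\in S$ for each $k\in S\triangle B$. Working modulo 2, set

$$V_j=E_j+\sum_{k:\,c(k)=j}V_k ,$$

where the noise terms $E_j$ are built from independent background bits as follows. For $j\notin S$, let $E_j$ be a private fair bit. Put a fair bit on each bidirected arc inside $S$, and for $j\in S$ let $E_j$ be the sum of the bits on the arcs at $j$. Finally, at one node of $S$, add a private bit equal to 1 with probability $1/4$.

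The map from the arc bits to their sums at the nodes of $S$ is linear. Its values have even weight, because each arc has two ends. Every vector of even weight occurs, because setting the bits along a path to 1 produces ones at just its two endpoints, and $S$ is confounded. The sums are therefore uniform on the vectors of even weight. After the biased bit is added, we have

$$P(\mathbf E=\mathbf e)=2^{-|\mathbf V|}\left(1+\tfrac12\chi_S(\mathbf e)\right).$$

Under $do(\mathbf w)$, an outcome $\mathbf v$ extending $\mathbf w$ occurs exactly when $E_j$ equals $e_j:=v_j+\sum_{c(k)=j}v_k$ for all $j\notin\mathbf W$. We obtain its probability by summing the last display over the coordinates in $\mathbf W$. If one of these lies in $S$, the term $\chi_S$ cancels. Otherwise it survives, and it equals $\chi_B(\mathbf v)$, since

$$\sum_{j\in S}e_j=\sum_{j\in S}v_j+\sum_{k\in S\triangle B}v_k=\sum_{j\in B}v_j \pmod 2. \qquad\square$$

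Taking $\mathbf W=\emptyset$ shows that the observed distribution of $M_{S,B}$ is positive and *does not depend on $S$*. Moreover, (1) involves only the coordinates in $B$. So if $B\subseteq\mathbf A$ and the sets $\mathbf A,\mathbf Z,\mathbf W$ are pairwise disjoint, conditioning on $\mathbf Z$ has no effect on $\mathbf A$:

$$P(\mathbf a\mid\mathbf z,do(\mathbf w))=2^{-|\mathbf A|}\left(1+\theta\,\chi_B(\mathbf a)\right).\tag{2}$$

**Lemma 3** *Let $\mathbf A,\mathbf Z,\mathbf W$ be pairwise disjoint, with $P(\mathbf a\mid\mathbf z,do(\mathbf w))$ identifiable. Then $\mathbf W\cap T_R=\emptyset$ for every AC-component $R\subseteq\mathbf A$.*

*Proof:* We use induction on the construction of $R$. First, $R$ has some ACS $S$ that avoids $\mathbf W$. For a singleton, take $S=R$. For $R=R_1\cup R_2$, take $S=S_1\cup S_2$, which lies in $T_{R_1}\cup T_{R_2}$ and so avoids $\mathbf W$ by induction.

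The models $M_{S,R}$ and $M_{T_R,R}$ have the same positive observed distribution, so they agree on (2). Since $\theta=1/2$ in the first, $\theta=1/2$ in the second. That is, $\mathbf W\cap T_R=\emptyset$. □

## D\*-separation Among Sets

Lemma 3 forbids interventions inside a MACS. We next show that fixing everything outside a MACS has an identifiable effect on it. As in [Tian & Pearl, 2002], let $Q[S]$ denote the distribution of $S$ when all other observed variables are fixed:

$$Q[S](\mathbf v)=P\big(f_j(\mathbf v,\mathbf U)=v_j\text{ for all }j\in S\big),$$

where $f_j$ reads the values of its parents from $\mathbf v$. Then $Q[\emptyset]=1$ and $Q[S]\ge Q[\mathbf V]=P(\mathbf v)>0$. Two identities are immediate.

(a) If $j\in S$ has no child in $S$, then $\sum_{v_j}Q[S]=Q[S\setminus\{j\}]$, because $v_j$ appears only in its own equation.

(b) If $S$ is the disjoint union of $C$ and $D$, and no bidirected arc joins them, then $Q[S]=Q[C]\,Q[D]$, because the two groups of equations share no background variable.

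**Lemma 4** *For every AC-component $R$, the function $Q[T_R]$ is identifiable.*

*Proof:* We first claim that in (b), if $Q[S]$ is identifiable, then so are both factors. We use induction on $|S|$, the empty case being trivial. Pick $j\in S$ with no child in $S$, say $j\in D$. Then $Q[S\setminus\{j\}]$ is identifiable by (a). Hence so is $Q[C]$ by induction, and so is $Q[D]=Q[S]/Q[C]$.

Now let $S$ be a minimal superset of $T_R$ with $Q[S]$ identifiable. One exists, since $Q[\mathbf V]$ is identifiable. The set $S$ is confounded, for otherwise the claim lets us replace it by its bidirected component containing $T_R$. Every node of $S\setminus T_R$ has a child in $S$ by (a) and minimality, and every node of $T_R\setminus R$ has one by definition. So $S$ is an ACS for $R$, and $S=T_R$. □

**Theorem 1 ([Shpitser & Pearl, 2008], Theorem 11)** *Let $\mathbf X,\mathbf Y$ be disjoint sets of nodes, and let $p$ be the AC-partition of $\mathbf A=\mathbf X\cup\mathbf Y$. The sets $\mathbf X,\mathbf Y$ are not d\*-separable if, for some $R\in p$, either*

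1. *$R$ meets both $\mathbf X$ and $\mathbf Y$, or*
2. *$R$ meets one of these sets and $Pa(T_R)$ meets the other.*

*If no such $R$ exists, then $\mathbf X\perp_{\mathbf i}\mathbf Y\mid \mathbf T\setminus\mathbf A$, where $\mathbf T=\bigcup_{R\in p}T_R$ and $\mathbf I=Pa(\mathbf T)\setminus\mathbf T$.*

*Proof:* For $R\in p$, let $B_R=\mathbf A\cap(T_R\cup Pa(T_R))$. Lemma 1 gives $\mathbf A\cap T_R=R$. Hence $R$ satisfies condition 1 or 2 exactly when $B_R$ meets both $\mathbf X$ and $\mathbf Y$.

*Suppose some $B_R$ meets both.* Take any $\mathbf Z,\mathbf W$, disjoint from $\mathbf A$ and from each other, for which $P(\mathbf a\mid\mathbf z,do(\mathbf w))$ is identifiable. Each node of $T_R\triangle B_R$ lies in $T_R\setminus R$ or in $Pa(T_R)$, and so has a child in $T_R$. We may therefore form the model $M_{T_R,B_R}$. By Lemma 3, it satisfies (2) with $\theta=1/2$. This distribution is not uniform. But its marginals on $\mathbf X$ and on $\mathbf Y$ are uniform, since summing over any coordinate in $B_R$ cancels $\chi_{B_R}$. Thus $\mathbf X$ and $\mathbf Y$ are dependent given $\mathbf Z$ under $do(\mathbf w)$, and $\mathbf Z$ does not d-separate them in $G_{\mathbf V\setminus\mathbf W}$.

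*Suppose no $B_R$ meets both.* All parents of $\mathbf T$ lie in $\mathbf T\cup\mathbf I$, so by Lemma 1 and (b),

$$P(\mathbf t\mid do(\mathbf i))=Q[\mathbf T]=\prod_{R\in p}Q[T_R].$$

This distribution is positive, and it is identifiable by Lemma 4. Hence the conditional distribution of $\mathbf A$ given $\mathbf T\setminus\mathbf A$ under $do(\mathbf i)$ is identifiable too.

It remains to check d-separation. Suppose $G_{\mathbf V\setminus\mathbf I}$ has a path from $\mathbf X$ to $\mathbf Y$ that is open given $\mathbf T\setminus\mathbf A$. Take a shortest one, so that no interior node is in $\mathbf A$. Following arrows along the path leads from any of its nodes to an endpoint or a collider, so all its nodes are ancestors of $\mathbf T$ in $G_{\mathbf V\setminus\mathbf I}$. In that graph $\mathbf T$ contains its own parents, so the path lies in $\mathbf T$.

All interior nodes are thus conditioned on, and must be colliders. Consequently, the nodes at which the path has an arrowhead form a bidirected subpath, possibly a single node. By Lemma 1 this subpath lies in one $T_R$. Each endpoint either belongs to the subpath or is a parent of a node on it. So $B_R$ meets both $\mathbf X$ and $\mathbf Y$, a contradiction. □

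For single nodes $X,Y$, condition 1 says that a bidirected arc joins their MACSs, so Theorem 6 of [Shpitser & Pearl, 2008] is a special case. In our opening example, the MACS of $Y$ is $\{K,Y\}$ and $X$ is a parent of it, so condition 2 applies. In the graph $X\to L\to K\to Y$ with $L\leftrightarrow Y$, both MACSs are singletons and $\mathbf I=\{K\}$. The theorem then gives $X\perp_k Y$, the constraint of [Verma & Pearl, 1990].

## Conclusions

We have proved the characterization of d\*-separable sets directly from the structural equations and the soundness of d-separation. Completeness takes two applications of formula (1), in place of the theories of inducing paths, hedges and conditional identification. The proof also supplies an explicit certificate of failure. The model $M_{T_R,B_R}$ does not depend on $\mathbf Z$ or $\mathbf W$. So whenever two sets are not d\*-separable, this one positive binary model has no identifiable dormant independence between them.

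## Appendix

The procedures below are essentially **Find-MACS-on-set** and **Find-AC-Partition** of [Shpitser & Pearl, 2008].

**Theorem 2** *The AC-partition of $\mathbf A$ and the MACSs of its members can be computed in time polynomial in the size of $G$.*

*Proof:* To find $T_R$ for an AC-component $R$, start with $S=\mathbf V$. Repeatedly delete a node of $S\setminus R$ that has no child in $S$, or has no bidirected path to $R$ inside $S$. No node of $T_R$ is ever deleted. When the process stops, $S$ is an ACS for $R$, so $S=T_R$.

To find the partition, start with the singletons of $\mathbf A$, and merge two blocks whenever a bidirected arc joins their MACSs. All blocks are AC-components. We claim that every AC-component $R\subseteq\mathbf A$ lies within one final block, so that the final blocks are the maximal AC-components.

The claim is clear for singletons. Let $R=R_1\cup R_2$, with $S_1,S_2$ as in Definition 3. By induction each $R_k$ lies in a final block $C_k$. Then $S_k\cup T_{C_k}$ is an ACS for $C_k$, so $S_k\subseteq T_{C_k}$. The arc between $S_1$ and $S_2$ therefore joins $T_{C_1}$ to $T_{C_2}$. Since no merge remains, $C_1=C_2$.

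There are at most $|\mathbf A|$ merges, and at most $|\mathbf V|$ deletions for each MACS. Each step needs only a graph search. □
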